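# Universality and Tight Bounds for the Latin Square Extension Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

How small can a positive coordinate of a vertex of the latin square polytope be? Kumar, Russell and Sundaram conjectured a lower bound of $1/n$, as a way to improve their approximation algorithm for extending a partial latin square. We show that the answer is $2^{-\Theta(n^2)}$. This follows from a universality theorem of optimal size: every non-empty polytope in the unit cube, given by an $N$-bit table of integer inequalities, is affinely isomorphic to the set of fractional completions of a partial latin square of order $O(\sqrt N)$. We then determine how far their two linear programming algorithms can be pushed. The matching algorithm, with each color retired after its turn, has worst-case factor $1/2+\Theta(1/n)$, even if it uses only vertex solutions. The greedy algorithm, when run on vertex solutions, has worst-case factor exactly $1/2$.

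## 1 Motivation

### 1.1 The Latin Square Polytope

A *partial latin square* (PLS) of order $n$ is an $n\times n$ array in which some cells hold colors from $\{1,\dots,n\}$, with no color repeated in a row or column. The *extension problem* asks us to color as many further cells as possible. Its natural relaxation uses the *latin square polytope*

$$\mathfrak L_n=\Big\{x\in\mathbb R_{\ge0}^{n\times n\times n}\ \Big|\ \forall j,k\ \sum_i x_{ijk}\le1,\ \ \forall i,k\ \sum_j x_{ijk}\le 1,\ \ \forall i,j\ \sum_k x_{ijk}\le 1\Big\}.$$

**Definition 1** *For a PLS $L$, the program $\mathrm{LP}(L)$ maximizes $\sum x_{ijk}$ over those $x\in\mathfrak L_n$ that have $x_{ijk}=1$ whenever $L_{ij}=k$. A feasible point of value $n^2$ is a* fractional completion *of $L$. These points form a face $F(L)$ of $\mathfrak L_n$.*

**Definition 2** *Let $\mu(n)$ be the least positive coordinate of any vertex of $\mathfrak L_n$.*

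Kumar, Russell and Sundaram [12] based two algorithms on this program: GREEDY (LP), with factor $\frac13+\Omega(\frac1n)$, and MATCHING (LP), with factor $\frac12$. They gave tight examples for their combinatorial algorithms, but not for these two. Their Conjecture 1 states that $\mu(n)\ge 1/n$, and they noted that it would raise the factor of MATCHING (LP) to $\frac12+\Omega(\frac1n)$.

### 1.2 Our Results

We prove that the conjecture fails by as much as Cramer's rule permits, up to the constant in the exponent: $\mu(n)=2^{-\Theta(n^2)}$. For a constant $c>0$ and all large $n$, every rational in $[0,1]$ with denominator at most $2^{cn^2}$ is a coordinate of the *unique* optimal solution of some $\mathrm{LP}(L)$ of order $n$. Hence no rule for choosing among optimal vertices can rescue the conjecture.

The reason is that these programs are universal. Any non-empty polytope in the unit cube whose table of inequalities has $N$ bits is a copy of $F(L)$ for a PLS of order $O(\sqrt N)$. This order is optimal in the worst case.

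The improvement for which the conjecture was intended holds nevertheless, provided that a color leaves the program once its turn has passed. We show by an example that nothing better is true. We also show that using vertex solutions raises the factor of GREEDY (LP) to $\frac12$, and to no larger constant under worst-case tie-breaking. These examples concern the two algorithms; they are not hardness results for the extension problem.

## 2 Previous Work

Colbourn [3] proved that completability of a PLS is **NP**-complete, building on Holyer's work on triangle decompositions [11]. After [12], the approximation factor was raised to $1-1/e$ by Gomes, Regis and Shmoys [7], and to $2/3-\varepsilon$ by Hajirasouliha, Jowhari, Kumar and Sundaram [9], who also proved APX-hardness. Local search for set packing [4, 6] gives $3/4-\varepsilon$; see also [10].

The closest result to our main theorem is due to De Loera and Onn [5]: every rational polytope is an $r\times c\times3$ line-sum transportation polytope. Their reduction chooses the line sums, and the side of its array is at least linear in the bit length of the coefficients. In our theorem all line sums are 1, the only freedom is to prefill cells, and the side is proportional to the square root of the input size.

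Gromova [8] studied which rationals occur in extreme polystochastic arrays when the order is unrestricted. In view of [5, 8] one should expect Conjecture 1 to fail; our contribution is the correct order of $\log(1/\mu(n))$. Large families of half-integral vertices were constructed in [13, 14].

We use several known ideas. Our gadgets are two-colored triangulated surfaces, as in [3, 11], and our bands resemble the transformers of [1]. Coefficients are expanded in binary, as in [5]. Gadgets alone cannot give order $O(\sqrt N)$. By the triangle removal lemma [15], a graph with $O(n)$ vertices and $\Omega(n^2)$ edge-disjoint triangles has $\Omega(n^3)$ triangles, and nearly all of them would be unintended. We allow these triangles and force their weights to zero with a quadratic dual solution. It is a variant of the weighting with which Strassen [16] degenerated the matrix multiplication tensor to a diagonal.

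Section 3 translates the problem into graph language. Section 4 proves universality and estimates $\mu(n)$. Sections 5 and 6 treat the two algorithms, and Section 7 lists open questions.

## 3 Preliminaries

### 3.1 Definitions and Notations

Our tripartite graphs have vertex classes $0,1,2$, called *rows*, *columns* and *colors*. A *line* is a row or a column, and a *cell* is a row–column edge. Direct each edge from class $i$ to class $i+1 \pmod 3$. The graph is *balanced* if each vertex has equal indegree and outdegree.

Given weights on the triangles, the *load* of an edge is the total weight of the triangles containing it. An edge of load 1 is *tight*. Non-negative weights form a *packing* if all loads are at most 1, and a *decomposition* if all edges are tight. The *value* of a packing is its total weight. We use the standard criterion:

(V) A packing $x$ is a vertex of the polytope of packings if and only if no non-zero vector supported on $\operatorname{supp}x$ has load zero on every tight edge of $x$.

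For a PLS $L$, let $G(L)$ be $K_{n,n,n}$ with the edges of the triangles $(i,j,L_{ij})$ removed. Its triangles are the *free* variables of $\mathrm{LP}(L)$; every other variable is forced to be 0 or 1. Thus feasible points correspond to packings of $G(L)$, and fractional completions to decompositions. As in [12], $|L^\perp|$ is the largest number of entries that can be added to $L$.

### 3.2 Graphs and Vertices: Two Known Lemmas

Lemma 1(a) is essentially due to Colbourn [3], and Lemma 2(b) is the counting argument of Chan and Lau [2]. We include the proofs.

**Lemma 1** *Let $G$ be tripartite, with at most $m$ vertices in each class.*

*(a) If $G$ is balanced and $n\ge2m$, there is a PLS $L$ of order $n$ such that $G(L)$ is $G$ together with isolated vertices.*

*(b) If $n\ge10m$, there is a PLS $L$ of order $n$ such that $G(L)$ has exactly the triangles of $G$.*

**Proof:** (a) Pad each class to size $m$ and call these vertices old. Add $m'=n-m\ge m$ new vertices to each class. Let $H$ be the complement of $G$ in $K_{m,m,m}$; it is balanced.

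First give each cell $(i,j)$ of $H$ the new color $i+j \bmod m'$. An old row must still receive its $H$-neighbors among the old colors, and the new colors it lacks. By balance these number exactly $m'$. Each color is needed by at most $m\le m'$ old rows. By König's edge-coloring theorem, these entries can be placed in the $m'$ new columns without conflict.

Now every column and every color lies in exactly $m$ column–color pairs that are used or belong to $G$. For old vertices this follows from balance, and a new column or color has one entry in each old row. The remaining pairs form an $m'$-regular bipartite graph. Split it into $m'$ perfect matchings, and use these as the new rows.

(b) For each of the three edge types, make two fresh copies of its tail class and two of its head class. For each edge $u\to v$ of that type, add the path $v\to u'\to v'\to u''\to v''\to u$ through the copies, assigning classes cyclically along the path. These paths are edge-disjoint. The result is balanced and has at most $5m$ vertices in each class.

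Collapsing each of the fifteen vertex sets to a point maps the graph homomorphically to a triangle with a path of length five parallel to each side. So no triangle has been added, and (a) applies. $\square$

**Lemma 2** *Let $x\neq0$ be a vertex packing of a subgraph of $K_{n,n,n}$. Then (a) its coordinates have a common denominator at most $3^{3n^2/2}$, and (b) some coordinate is at least $1/2$.*

**Proof:** Let $B$ be the incidence matrix of tight edges against triangles in the support. By (V) it has full column rank $r\le3n^2$, and each column has at most three ones. Cramer's rule and Hadamard's inequality give (a).

If all coordinates are below $1/2$, each row of $B$ has at least three ones. Then $B$ is square and each column has exactly three ones. So the rows of any one edge type sum to the all-ones vector, and $B$ is singular, a contradiction. $\square$

## 4 Universality of the Linear Program

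**Definition 3** *A* unit system *has variables $z_v\in[0,1]$ and equations $z_{v_1}+\dots+z_{v_r}=1$, where $r\ge1$ and repetitions are allowed. It is* $K$-local of area $N$ *if its variables and equations can be placed on a rectangular grid of $N$ points, at most $K$ to a point, so that each variable has between $1$ and $K$ occurrences, all in equations within $\ell_1$-distance $K$ of it.*

We first represent such a system by a graph with $O_K(N)$ vertices. We then fold the graph onto $O_K(\sqrt N)$ vertices.

### 4.1 A Graph for a Unit System

A *ring* is a closed trail $u_0,\dots,u_{6k-1}$ with $u_i$ in class $i \bmod 3$; its indices are cyclic. We use three kinds of *pieces*.

- A *hexagon* is a ring on six distinct vertices.
- A *flower* is a ring of length $6k$ in which $u_0=u_6=\dots=u_{6k-6}$ and all other vertices are distinct. It consists of $k$ hexagonal *petals* with a common center.
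- A *cap* is a ring on $6k$ distinct vertices, together with the edges of the *white* triangles $(u_0,u_{3j+2},u_{3j+4})$ for $0\le j\le2k-2$.

A cap is a triangulated polygon. Its other triangles, called *black*, are $(u_0,u_{3j+1},u_{3j+2})$ for $0\le j\le 2k-1$ and $(u_{3j+2},u_{3j+3},u_{3j+4})$ for $0\le j\le2k-2$. Each ring edge lies in one black triangle. Each chord lies in one black and one white triangle.

A *band* from a ring $(u_i)$ to a ring $(u'_i)$ of the same length consists of the edges $u_iu'_{i+1}$ and $u_iu'_{i+2}$. The second ring will always have distinct vertices, so these edges are distinct. A band creates two kinds of triangles,

$$(u_i,u_{i+1},u'_{i+2})\qquad\text{and}\qquad(u_i,u'_{i+1},u'_{i+2}).$$

The first kind covers each edge of the first ring once, and the second kind does the same for the second ring. The two kinds alternate in one cyclic sequence, with consecutive triangles sharing a band edge.

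Given a unit system, build a graph $G$ from vertex-disjoint pieces as follows.

1. For each equation $e$, take a hexagon $H_e$.
2. For each variable $v$ with $k$ occurrences, take a flower and a cap of length $6k$, with a band from the flower to the cap.
3. If the $j$-th occurrence of $v$ is in $e$, connect the $j$-th petal to $H_e$ by a *chain*. This is a sequence that starts with the petal, continues with one or more new hexagons and ends with $H_e$, with a band between consecutive rings.

Every piece and every band is balanced, so $G$ is balanced.

**Lemma 3** *The triangles of $G$ are those of its caps and bands. The real weightings with load $1$ on all edges outside the $H_e$ are parametrized by one number $z_v$ for each variable. In such a weighting $x(z)$, the black triangles of the cap of $v$ have weight $z_v$, and every weight is some $z_v$ or $1-z_v$. The load on each edge of $H_e$ is the left side of $e$.*

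**Proof:** No three pieces are pairwise joined by bands. So a triangle not inside a piece has a vertex $y$ in one piece and an edge in another. The neighbors of $y$ in the other piece are two consecutive ring vertices, unless $y$ is the center of a flower and the other piece is its cap. In that case they are the cap vertices with index $1$ or $2$ modulo 6, and no chord joins two of these. In both cases the triangle is a band triangle. Among the pieces, only caps contain triangles.

Tightness of the chords of the cap of $v$ says that its black triangles share a weight $z_v$ and its white triangles have weight $1-z_v$. Tightness of the edges of a band says that it puts some uniform load $\alpha$ on one ring and $1-\alpha$ on the other.

The cap puts $z_v$ on its ring. Its band must therefore put $1-z_v$ there, and $z_v$ on the flower. In the same way, each band of a chain puts $1-z_v$ on its earlier ring and $z_v$ on its later ring. So each occurrence of $v$ in $e$ contributes $z_v$ to $H_e$. Conversely, these weights satisfy all the stated conditions. $\square$

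### 4.2 Folding the Graph

Suppose that the system is $K$-local on the grid $\{0,\dots,a-1\}\times\{0,\dots,b-1\}$, where $a\le b$ and $ab=N$. Put $s=\lceil\sqrt N\rceil$ and apply the map

$$(i,j)\mapsto\big(i+\lfloor aj/s\rfloor,\ \operatorname{dist}(j,2s\mathbb Z)\big).$$

Its image lies in $\{0,\dots,2s\}^2$, and it at most doubles distances. It is at most two-to-one: the first coordinate confines $j$ to an interval of length $s$, and the second fixes $j$ modulo $2s$ up to sign. So we may assume that the system is $2K$-local on $\{0,\dots,2s\}^2$.

A *site* is a point $p=(p_0,p_1,p_2)\in\mathbb Z^3$ whose coordinate sum is 0 or 1. Two sites are *adjacent* if their $\ell_1$-distance is 1. Identify the grid point $(i,j)$ with the site $(i,j,-i-j)$. Neighboring grid points are then joined by a path of two steps through sites.

Place the cap and flower of $v$ at the site of $v$, and place $H_e$ at the site of $e$. Give each chain $O(K)$ hexagons and lay it along a path, so that pieces joined by a band occupy equal or adjacent sites. Each site then holds at most $q=O_K(1)$ vertices. Give the vertices at each site distinct *numbers* in $\{1,\dots,q\}$.

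A vertex of class $i$ at site $p$ has *height* $p_i$. Adjacent sites differ in only one coordinate. Hence, for a triangle of $G$, the triple of heights is the site of one of its pieces.

Now identify all vertices that agree in

$$(\text{class},\ \text{height},\ \text{site modulo }5,\ \text{number}).$$

Call the resulting simple graph $\hat G$. It has $O_K(s)$ vertices, and each has a well-defined class and height.

**Lemma 4** *The map $G\to\hat G$ is a bijection on edges. It induces a bijection between the decompositions of $G$ and those of $\hat G$.*

**Proof:** Say that an edge *fits* a site $p$ if each of its ends has height $p_i$, where $i$ is the class of that end. Every edge of $G$ lies in a triangle. So it fits a site $p'$ within $\ell_\infty$-distance 1 of the sites of both its ends. Any other site $p$ that it fits agrees with $p'$ in two coordinates, and so differs from $p'$ by at most 1 in the third. Therefore both ends of an edge fitting $p$ lie at sites within $\ell_\infty$-distance 2 of $p$.

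Sites within this distance of $p$ are distinct modulo 5, so no two vertices at these sites are identified. This has two consequences.

- Two edges with the same image fit a common site, and so they are equal.
- If the height triple of a triangle of $\hat G$ is a site $p$, then the preimages of its three edges all fit $p$, and so they form a triangle of $G$.

Write $\sigma(\tau)$ for the sum of the heights of a triangle $\tau$ of $\hat G$. We have shown that the triangles of $G$ correspond exactly to those with $\sigma(\tau)\in\{0,1\}$. It remains to show that no decomposition uses any other triangle.

Give an edge directed from height $h$ to height $h'$ the *price* $h^2-h+2hh'$. The three prices on a triangle $\tau$ add up to $\sigma(\tau)^2-\sigma(\tau)$. This is zero for the triangles of $G$ and positive for all others.

The total price of all edges is zero. Indeed, the weighting $x(0)$ of Lemma 3 uses triangles of price zero, and has load 0 on the hexagons $H_e$ and load 1 elsewhere. So the edges outside the $H_e$ have total price zero. Each $H_e$ has twice the price of a triangle at its site, which is also zero.

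Consequently every decomposition $x$ of $\hat G$ satisfies

$$\sum_\tau x_\tau\big(\sigma(\tau)^2-\sigma(\tau)\big)=0,$$

and so it is supported on the triangles of $G$. $\square$

Since the map is bijective on edges, $\hat G$ is balanced, and Lemma 1(a) turns it into a PLS. If the left side of an equation falls short of 1 by $\delta$, then six edges each lose load $\delta$, and the value drops by $2\delta$. We have established the following.

**Theorem 5** *For every $K$ there is a constant $C_K$ with this property. Given a $K$-local unit system of area $N$ and any $n\ge C_K\sqrt N$, there are a PLS $L$ of order $n$ and an affine map $\pi$ that takes the solution set bijectively onto $F(L)$. Each coordinate of $\pi(z)$ is $0$, $1$, some $z_v$ or some $1-z_v$, and every $z_v$ appears.*

*Moreover, if $z$ has entries in $[0,1]$ and all left sides are at most $1$, with total shortfall $\delta$, then $\pi(z)$ is feasible for $\mathrm{LP}(L)$ and has value $n^2-2\delta$.*

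### 4.3 Encoding a Polytope

**Theorem 6** *There is an absolute constant $C$ with this property. Let $P=\{x\in\mathbb R^d\mid Ax\le b\}$ be non-empty and contained in $[0,1]^d$, with $d\geq 1$. Suppose there are $m$ inequalities, with integer coefficients of absolute value less than $2^\ell$, and put $N=m(d+1)\ell$. Then for every $n\ge C\sqrt N$ there is a PLS $L$ of order $n$ such that projection onto $d$ of the coordinates is a bijection from $F(L)$ to $P$.*

**Proof:** Let $S$ and $S'$ be sums of variables, possibly empty. With a new variable $z$, the unit equations $S+z=1$ and $S'+z=1$ express the relation $S=S'\le1$, and they determine $z$. So we may use any equation between two short sums whose common value is at most 1.

Add a variable $x_0$ with the equation $x_0=1$, and put $a_{i0}=-b_i$. The inequalities become $\sum_{j=0}^d a_{ij}x_j\le0$. Let $\kappa=\lceil\log_2(d+1)\rceil$. Using $\kappa$ equations of the form $u'+u'=u$, compute $y_j=x_j/2^\kappa$. Then $y_j\le\frac1{d+1}\le\frac12$.

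For each $i$ and $j$, write $|a_{ij}|=\sum_{r<\ell}\beta_r2^r$ in binary, and introduce variables with

$$t_0=0,\qquad t_{r+1}+t_{r+1}=t_r+\beta_ry_j\quad(0\le r<\ell).$$

By induction $t_r\le y_j$, so both sides are at most 1. Also $t_\ell=|a_{ij}|y_j/2^\ell$.

For each $i$, form two running sums over $j$ of these final values, one for the positive coefficients and one for the negative coefficients. Their totals $S_i^+$ and $S_i^-$ are at most 1. Finally impose $S_i^++u_i=S_i^-$, with a new variable $u_i$.

Every variable is determined by $x$, and a solution with a given $x\in[0,1]^d$ exists if and only if $x\in P$.

Lay the system out on a grid with $d+1$ columns and $\kappa+1+m(\ell+1)$ rows. Column $j$ begins with the computation of $y_j$. Each later point of that column holds a copy of $y_j$, equated with the copy before it. The $i$-th block of $\ell+1$ rows holds $t_0,\dots,t_\ell$ in each column, and its last row holds the running sums. This layout is $K$-local for an absolute constant $K$.

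Since $P$ is bounded and non-empty, $m\ge d+1\ge\kappa+1$. So the area is $O(N)$, and Theorem 5 applies. $\square$

### 4.4 The Smallest Coordinate

**Theorem 7** *There is a constant $c>0$ such that the following hold for all sufficiently large $n$.*

*(a) Every rational in $[0,1]$ with denominator at most $2^{cn^2}$ is a coordinate of the unique optimal solution of $\mathrm{LP}(L)$, for some PLS $L$ of order $n$. This solution is a fractional completion and a vertex of $\mathfrak L_n$.*

*(b) $3^{-3n^2/2}\le\mu(n)\le2^{-cn^2}$.*

*(c) For some PLS $L$ of order $n$, the optimum of $\mathrm{LP}(L)$ lies strictly between $n^2-2^{-cn^2}$ and $n^2$.*

**Proof:** For (a), apply Theorem 6 to the inequalities $qx\le p$ and $-qx\le-p$. Here $N=4\ell$, where $\ell$ is the bit length of $q$. The face $F(L)$ is a single point, so it is both a vertex and the unique optimum. Part (b) follows from (a) and Lemma 2(a), after decreasing $c$.

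For (c), take the relations $z_0=1$ and $z_{r+1}+z_{r+1}=z_r$ for $0\le r<M$, encoded as above. Add the equations $z_M+u=1$ and $u=1$. This system is $O(1)$-local of area $M+1$ and has no solution. However, $z_r=2^{-r}$ and $u=1-2^{-M}$ give total shortfall $2^{-M}$. Apply Theorem 5 with $M=\Theta(n^2)$, decreasing $c$ again if necessary. $\square$

Lemma 2(a) also shows that the order in Theorem 6 is optimal in the worst case. The one-point polytope $\{1/(2^\ell-1)\}$ has $N=4\ell$ and requires $n=\Omega(\sqrt\ell)$.

## 5 The Algorithm Based on Matching

### 5.1 An Unconditional Guarantee

For a weighted graph, $\|\cdot\|$ denotes total edge weight.

MATCHING (LP): For $k=1,\dots,n$, do the following.

1. Find an optimal solution $x$ for the current PLS, with the free variables of colors less than $k$ held at zero.
2. Let $\Gamma$ be the bipartite graph of empty cells $(i,j)$ with $x_{ijk}>0$, weighted by $x_{ijk}$. If $\Gamma$ has an edge, choose a matching $M$ in it that maximizes
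$$\rho(M)=\frac{|M|}{|M|+\|\Gamma\|-\|M\|},$$
and give its cells color $k$.

The proviso in step 1 is not stated in [12], but any guarantee needs something of this kind. Suppose the only two free variables share a cell and have colors 1 and 2. Without the proviso, the solver could return color 2 in the first stage and color 1 in the second, and nothing would be filled. The example of Section 5.2 is valid with or without the proviso.

**Lemma 8** *If $\Gamma$ has an edge, it has a matching with $\rho(M)\ge\frac{n+1}{2n+1}$.*

**Proof:** We need a matching with $|M|\ge(1+\frac1n)(\|\Gamma\|-\|M\|)$. Let $\nu$ be the matching number of $\Gamma$. If $\nu\ge(1+\frac1n)\|\Gamma\|$, take a maximum matching.

Otherwise, by König's theorem, $\Gamma$ has at most $n\nu<(n+1)\|\Gamma\|$ edges. Its weights form a fractional matching of a bipartite graph, so they are the marginals of a random matching $M$. Then $E|M|=\|\Gamma\|$, and by Cauchy–Schwarz

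$$E\|M\|=\sum_{(i,j)\in\Gamma}x_{ijk}^2\ge\frac{\|\Gamma\|}{n+1}.$$

So the required inequality holds in expectation, and hence for some $M$. $\square$

Let $\Phi_k$ be the total weight of the free variables in the solution of stage $k$, and put $\Phi_{n+1}=0$. Deleting from $x$ the free variables of color $k$, and all variables on the cells of $M$, leaves a feasible packing for the next stage. Hence $\Phi_k-\Phi_{k+1}\le\|\Gamma\|+|M|-\|M\|$. Summing over $k$ and using Lemma 8, the algorithm fills at least

$$\frac{n+1}{2n+1}\,\Phi_1\ \ge\ \Big(\frac12+\frac1{4n+2}\Big)|L^\perp|$$

cells.

### 5.2 A Worst-Case Example with Vertex Solutions

We arrange that each color, when its turn comes, is spread so thinly that a matching of very small weight looks best. That matching consists of cells reserved for another color. Colors whose turn is still to come make the thin solution a vertex.

**The graph.** Fix $T\ge3$ and put $m_t=2^t+6$. For $2\le t\le T+1$, let $X_t^0$ and $X_t^1$ be copies of $\mathbb Z_{m_t}=\{0,\dots,m_t-1\}$, and let $X_t$ be their disjoint union. Rows and columns are both indexed by the disjoint union of the $X_t$.

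The construction is symmetric under transposition. A *pair* $\{u,v\}$ stands for both cells $(u,v)$ and $(v,u)$, and a weight on a pair is placed on each of them. A color adjacent to an index is adjacent to both its row and its column.

For $3\le t\le T$, let $I_t$ be $X_{t-1}$ without its two zeros. It has $2m_{t-1}-2=m_t+4$ elements, which we list as $y_0,\dots,y_{m_t+3}$. Put $I_2=\emptyset$. For $2\le t\le T$, the graph has the following cells, and there are no others:

- the *ordinary* pairs, joining $X_t$ to $X_{t+1}$;
- the *reserved* pairs, joining $I_t$ to $X_{t+1}$.

For $2\le t\le T$ and each $h\in X_{t+1}$ there is a *main color* $k$ of *level* $t$. Sums $h+i$ are taken in the copy of $\mathbb Z_{m_{t+1}}$ that contains $h$; note that $m_t+4\le m_{t+1}$. Define the *base*, *window* and *home* of $k$ by

$$B_k=X_t^{\,h\bmod2},\qquad U_k=\{h,\dots,h+m_t+3\},\qquad P_k=\{\{i,h+i\}\mid i\in B_k\}.$$

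The color $k$ is adjacent to $B_k\cup I_t\cup U_k$. If $t\ge3$, it has a *twin* color, adjacent to $I_t\cup U_k$, and a reserved matching

$$M_k=\{\{y_i,h+i\}\mid0\le i\le m_t+3\}.$$

The homes are pairwise disjoint, and the $M_k$ partition the reserved pairs.

Each class has $O(2^T)$ vertices. Apply Lemma 1(b), and number the main colors first, in order of decreasing level.

**Lemma 9** *There is a run, using an optimal vertex at every stage, that places each main color $k$ of level at least $3$ on $M_k$, places each main color of level $2$ on its home, and fills nothing else. No entry can be added to its output.*

**Proof:** Suppose that all main colors before $k$ have been placed as stated. They lie in no remaining triangle, since the remaining neighbors of each (among the indices above) lie within a single $X_t$.

Let $Z$ consist of the empty reserved cells, and the edges from each unplaced main color to its base. Every remaining triangle contains an edge of $Z$. So a packing is optimal if it makes all of $Z$ tight and uses only triangles with exactly one edge in $Z$.

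One such packing, $x^0$, puts every unplaced main color on its home and its twin, if any, on its reserved matching, all with weight 1. It is integral and hence a vertex. If $k$ has level 2, use $x^0$. The algorithm then chooses $P_k$.

Now let $k$ have level $t\ge3$. Put $r=m_{t-1}-1$ and $\varepsilon=1/r$. Then $r$ is odd and $m_t=2r-4$. Each $g\in B_k$ names an unplaced main color of level $t-1$, which we call a *helper*. Obtain $x$ from $x^0$ as follows.

- Remove $k$ from its home.
- For each helper $g$ and each $i\in\{1,\dots,r\}$ in the base of $g$, give $g$ weight $1-\varepsilon$ on $\{i,g+i\}$ and weight $\varepsilon$ on $\{i,g+i+1\}$. Give $k$ weight $\varepsilon$ on $\{i,g+i\}$.
- On $M_k$, give $k$ weight $2\varepsilon$ and give its twin weight $1-2\varepsilon$.

*The point $x$ is optimal.* Helpers with a common base have the same parity, and $m_t$ is even. So the pairs $\{i,g+i\}$ and $\{i,g+i+1\}$ above are all distinct. The former have load 1 and the latter have load $\varepsilon$. The pairs of $M_k$ have load 1.

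The fractional weights of each helper alternate along a path, whose inner lines have load 1 for that helper. For color $k$, each line of $B_k$ has load $r\varepsilon=1$, each line of $I_t$ has load $(m_t/2)\varepsilon+2\varepsilon=1$, and each line of $U_k$ has load $2\varepsilon$. Thus $x$ is a packing, and it meets the optimality condition above.

*The point $x$ is a vertex.* Let $\xi$ be supported on $\operatorname{supp}x$, with load zero on all tight edges. It vanishes wherever $x=1$. The fractional triangles split into two transposed halves, according to whether the indices of $I_t$ act as rows or as columns. Consider either half.

Along the path of a helper $g$, the values of $\xi$ alternate. So they equal a single number $-\eta_g$ on all the cells $\{i,g+i\}$ with $1\le i\le r$. These cells are tight, so $\xi$ equals $\eta_g$ for color $k$ on each of them. The tight edges from $k$ to $B_k$ now give

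$$\eta_{j-1}+\eta_{j-2}+\dots+\eta_{j-r}=0\qquad\text{for all }j\in\mathbb Z_{m_t}.$$

Subtracting consecutive equations shows that $\eta$ has period $r$. Since $\gcd(r,2r-4)=1$, it is constant, and therefore zero. The tight edges from $k$ to $I_t$ then force $\xi=0$ for color $k$ on $M_k$. The tight cells of $M_k$ do the same for the twin. So $\xi=0$, and (V) applies.

*The algorithm chooses $M_k$.* Each edge of $\Gamma$ meets exactly one line indexed by $I_t$. At each such line, $M_k$ contains the unique heaviest edge. So $M_k$ has maximum size and is the only matching of maximum weight. It is therefore the only maximizer of $\rho$.

This completes the induction. After the main colors are placed, $Z$ is empty, so no triangle remains. $\square$

There are $2m_{t+1}$ main colors of level $t$. For $t\ge3$, each contributes $2m_t+8$ entries to the output. Together with its twin, it contributes $4m_t+8$ entries to the initial packing $x^0$, which is an optimal extension. Level 2 contributes $O(1)$ entries to both.

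Thus the output has $\frac12|L^\perp|+O(2^T)$ entries, while $|L^\perp|\ge4^T$. For a given large $n$, take the largest $T$ that Lemma 1(b) permits, so that $2^T=\Theta(n)$. Together with Section 5.1, this yields the following.

**Theorem 10** *The worst-case factor of* MATCHING (LP)*, as stated in Section 5.1, on PLSs of order $n$ is $\frac12+\Theta(\frac1n)$. This remains true if it uses only vertex solutions, and if its output is afterwards extended as far as possible.*

## 6 The Greedy Algorithm

GREEDY (LP) solves the program for the current PLS, sets a largest free variable to 1, and repeats until no free variable remains.

**Theorem 11** *If* GREEDY (LP) *uses vertex solutions, it fills at least $\frac12|L^\perp|$ cells. For every large $n$ there is a PLS of order $n$ on which some such run fills at most $(\frac12+O(\frac1n))|L^\perp|$ cells.*

**Proof:** By Lemma 2(b), the chosen triangle has weight $w\ge\frac12$. Deleting it and all triangles that share an edge with it removes weight at most $w+3(1-w)\le2$. The optimal packing value starts at no less than $|L^\perp|$ and ends at zero. This proves the first claim.

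For the second, take a path $v_0,\dots,v_M$ of alternating rows and columns, with cells $c_i=v_{i-1}v_i$. Add a color $\alpha$ adjacent to all the $v_i$, and a color $\beta$ adjacent to all except $v_0$.

Let $Q$ be the graph on $\mathbb Z_9$ that joins elements at distance 1 or 2. It is tripartite, by residues modulo 3. Its nine triangles $\{i,i+1,i+2\}$ form a cycle in which neighbors share an edge. Attach one copy of $Q$ by identifying its edge $\{0,2\}$ with $v_M\alpha$, and attach another in the same way to $v_M\beta$. Apply Lemma 1(b), with $M=\Theta(n)$.

No edge lies in three triangles, so the constant weight $\frac12$ is a packing. Call two triangles adjacent if they share an edge. This adjacency graph is connected and contains an odd cycle. So the packing is a vertex by (V), as in [13].

The packing is also optimal. For $\gamma\in\{\alpha,\beta\}$, the triangles $(c_i,\gamma)$ form a path attached at its end to a 9-cycle. If the path has an even number of triangles, pair them consecutively and leave the cycle. Otherwise continue the pairing around the cycle. Any packing has average weight at most $\frac12$ on an adjacent pair and on a cycle, and these sets partition the triangles.

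The algorithm may therefore choose $(c_2,\alpha)$. If $M\ge4$, this removes exactly $(c_1,\alpha)$, $(c_2,\alpha)$, $(c_3,\alpha)$ and $(c_2,\beta)$. The remaining triangles form the same instance, with $M-2$ in place of $M$ and the two colors exchanged. Repeating this choice fills $M/2+O(1)$ cells in all. Coloring the path alternately with $\alpha$ and $\beta$ shows that $|L^\perp|\ge M$. $\square$

## 7 Further Work

We have not optimized the constant in Theorem 7, and we do not know whether $n^{-2}\log(1/\mu(n))$ converges. We also leave open the limiting factor of GREEDY (LP) when it may use optimal solutions that are not vertices; it lies between $\frac13$ and $\frac12$.

The price function of Lemma 4 has an evident analogue for hypergraphs, which suggests the following.

**Conjecture** *For each fixed $d\ge3$, the polytope of non-negative $(d+1)$-dimensional arrays of order $n$ with all line sums equal to $1$ has a vertex with a positive coordinate of size $2^{-\Omega(n^d)}$.*
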